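# Exact Shapley Interactions for Fixed Graph Neural Networks on Planar Graphs: Nearly Tight Exponents under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley Interactions (SIs) explain a prediction of a Graph Neural Network (GNN) through the contributions of nodes and groups of nodes. For linear readouts, GraphSHAP-IQ computes them exactly, at a cost exponential in the size of the receptive fields. With $n$ nodes, maximum degree $d$ and $\ell$ layers, the exponent reaches order $d^\ell$ or $n$, even on trees. We study how far it can be lowered on planar graphs, for a fixed ReLU network with rational weights, one-hot features and a linear readout, evaluated in exact arithmetic. The answer depends on the aggregation. Sum aggregation admits polynomial time. Up to logarithmic factors, the exponent drops to $\min\{d,n^{1/2}\}$ for mean aggregation and to $\min\{d^2,n^{5/6}\}$ for the symmetric normalization of graph convolutional networks. Under the Exponential Time Hypothesis (ETH), each of $d$, $n^{1/2}$, $d^2$ and $n^{5/6}$ is optimal, and attention requires the exponents $d^{\ell-4}$ and $n$, again up to logarithmic factors. These lower bounds use networks with skip connections and hold for a single Shapley Value on a tree.

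## 1 Introduction

GNNs are applied to molecules, road maps and water distribution networks, many of which are planar. The Shapley Value (SV) (Shapley, 1953) attributes a prediction to single nodes, and SIs (Grabisch & Roubens, 1999) extend it to groups. Both are defined through $2^n$ masked predictions.

Muschalik et al. (2025) showed that, for a linear readout, only maskings inside a receptive field are needed. Their method, GraphSHAP-IQ, uses at most $n\cdot 2^{O(d^\ell)}$ model calls. It is proposed as a counterpart of TreeSHAP (Lundberg et al., 2020), which runs in polynomial time. Its cost is the same for all message-passing techniques, including the three in its experiments: GIN (Xu et al., 2019), GCN (Kipf & Welling, 2017) and GAT (Veličković et al., 2018).

We ask how much of this cost an algorithm can avoid if it may read the weights. On planar graphs the techniques separate, as Table 1 shows. The cause is arithmetic. Sums keep numbers short, whereas dividing by many different degrees, or by their square roots, lets a single channel carry a large part of the masking.

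**Table 1:** The exponent $\Gamma$ in the cost $n^{O(1)}2^{O(\Gamma)}$ of one exact SI on planar graphs, under Assumption 3.1. The last three rows omit logarithmic factors, and their lower bounds assume ETH. For attention, the upper bounds are those of GraphSHAP-IQ and count model calls.

| Aggregation | By degree $d$ | By size $n$ |
|---|---|---|
| Any, using GraphSHAP-IQ | $d^\ell$ | $n$ |
| Sum (as in GIN) | at most $\log d$ | at most $\log n$ |
| Mean | $d$ | $n^{1/2}$ |
| Symmetric (as in GCN) | $d^2$ | $n^{5/6}$ |
| Attention (as in GAT), $\ell\ge5$ | between $d^{\ell-4}$ and $d^\ell$ | $n$ |

**Contribution.** For fixed rational ReLU networks with one-hot features, we prove the following.

1. For linear readouts on planar graphs, we compute an SI of any order exactly, in polynomial time for sum aggregation and in subexponential time for mean and symmetric aggregation (Theorem 3.3).
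2. Under ETH, the subexponential exponents are optimal up to logarithmic factors, and attention requires nearly exponential time (Theorem 3.7).
3. The polynomial case becomes NP-hard with a non-linear readout or with one virtual node (Proposition 4.1).

**Related Work.** Since GraphSHAP-IQ, Heidari & Rabusseau (2026) have computed SIs of a learned tensor-network surrogate, which are exact for the surrogate. Uribarri & Matakos (2026) bound the number of black-box evaluations for games of low interaction order. Such bounds do not restrict algorithms that read the weights. Marzouk et al. (2025) prove hardness of baseline SVs for ReLU networks that are part of the input.

Closest to our setting, Sandrock et al. (2026) fix the GNN and study factual and counterfactual explanations. They obtain fixed-parameter tractability in the treewidth for aggregations that cap multiplicities, and co-W[1]-hardness for sums. Their algorithms cover none of the four aggregations above. We know of no earlier matching bounds for SVs under normalized aggregation.

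Several of our tools are known. Combining locality with the treewidth of balls follows Frick & Grohe (2001), and van der Zanden et al. (2022) compute SVs of connectivity games on tree decompositions. Wojtczak (2018) encodes satisfiability by reciprocals of primes, which is the idea behind our lower bound for the mean. Khalife & Basu (2023) use transcendence to study GNN expressivity. We also use routing networks in the manner of Polishchuk & Spielman (1994), and a halving argument of Goemans (see Radzik, 1998). The main new steps are the count and the construction that meet at $n^{5/6}$.

## 2 Background

### 2.1 Shapley Values and Interactions

Let $N=\{1,\dots,n\}$ and let $\nu:\mathcal P(N)\to\mathbb R$ be a game. Its **Möbius Interactions (MIs)** and **SVs** are

$$m(S)=\sum_{T\subseteq S}(-1)^{|S|-|T|}\nu(T),\qquad \phi^{\rm SV}(i)=\sum_{T\subseteq N\setminus i}\frac{\nu(T\cup i)-\nu(T)}{n\binom{n-1}{|T|}}.$$

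By an **SI** of order $k$ we mean any index of the form

$$\Phi_k(S)=\sum_{T\supseteq S}w_k(|S|,|T|)\,m(T),\tag{1}$$

where the rational coefficients do not depend on $n$ and are computable in time polynomial in $|T|$. This includes the SV, the MIs, and the indices SII, $k$-SII, STII and FSII (Bordt & von Luxburg, 2023; Tsai et al., 2023).

### 2.2 Graph Neural Networks

Let $g$ be a simple undirected graph on $N$ with degrees at most $d$, where $2\le d\le n$. We write $\mathcal N[i]$ for node $i$ together with its neighbors, and call $\delta_i=|\mathcal N[i]|$ its *closed degree*. Starting from the features $\mathbf h_i^{(0)}=\mathbf x_i$, layer $t=1,\dots,\ell$ computes

$$\mathbf a_i^{(t)}=\sum_{j\in\mathcal N[i]}c_{ij}\,\varphi^{(t)}\big(\mathbf h_j^{(t-1)}\big),\qquad \mathbf h_i^{(t)}=\rho^{(t)}\big(\mathbf h_i^{(t-1)},\mathbf a_i^{(t)}\big).\tag{2}$$

We consider four aggregations:

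- **Sum:** $c_{ij}=1$.
- **Mean:** $c_{ij}=1/\delta_i$.
- **Symmetric:** $c_{ij}=1/\sqrt{\delta_i\delta_j}$.
- **Attention:** $(c_{ij})_{j\in\mathcal N[i]}$ is the softmax of scores computed from $(\mathbf h_i^{(t-1)},\mathbf h_j^{(t-1)})$.

Pooling the embeddings $\mathbf h_i^{(\ell)}$ and applying an output layer gives a scalar prediction, such as the logit of a given class.

The **graph game** $\nu_g(T)$ is this prediction after the features of all nodes outside $T$ are replaced by a baseline $\mathbf b$. The **node game** $\nu_i(T)$ is the resulting embedding of node $i$. It depends only on $T\cap\mathcal N_i^{(\ell)}$, where $\mathcal N_i^{(\ell)}$ is the $\ell$-hop neighborhood, and its MIs vanish on sets not contained in $\mathcal N_i^{(\ell)}$ (Muschalik et al., 2025, Theorem 3.3 and Lemma 3.5).

## 3 The Cost of Exact Shapley Interactions on Planar Graphs

Section 3.1 fixes the computational model, Section 3.2 gives the algorithm, and Section 3.3 gives the lower bounds. The proofs are in Appendix A.

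### 3.1 A Computational Model for Exact Explanations

**Assumption 3.1 (Fixed GNN).** The maps $\varphi^{(t)}$, $\rho^{(t)}$ and the attention scores are ReLU multilayer perceptrons with rational weights. Pooling is a sum or a mean, and the output layer is affine with rational weights. Features are one-hot, and $\mathbf b$ is zero or the average feature vector of the graph. The network is fixed, so constants in $O(\cdot)$ may depend on its depth, width and weights.

**Exact Arithmetic:** The network is evaluated without rounding, and we count bit operations. For symmetric aggregation, a value is returned as a rational combination of square roots of squarefree integers. The lower bounds only require deciding whether an SV is zero, so they do not depend on an output format.

### 3.2 Computing Exact Shapley Interactions from Few Aggregates

Fix a node $i$, and let $H$ denote both $\mathcal N_i^{(\ell)}$ and the subgraph it induces. A planar graph of radius $\ell$ has treewidth at most $3\ell+1$ (Robertson & Seymour, 1984). We can therefore compute a rooted binary tree decomposition of $H$ with constant width and $O(|H|)$ bags (Bodlaender, 1996).

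We run the network on $H$, keeping the coefficients $c_{uv}$ of $g$. A node at distance $r$ from $i$ has its correct state up to layer $\ell-r$, so $i$ receives its correct embedding. Let $\mathbf y_u$ collect the $\ell$ messages sent by $u$, and let $\mathbf a_u$ collect its $\ell$ aggregates. For $v\in H$ and $A\subseteq\mathcal N[v]\cap H$, define the *partial aggregate*

$$\mathbf a_{v,A}=\sum_{u\in A}c_{vu}\,\mathbf y_u .$$

There are $2^{|H|}$ maskings, but this vector takes few values.

**Lemma 3.2 (Few Aggregates).** *Let $g$ be planar, let Assumption 3.1 hold, and set*

$$\Gamma=\begin{cases}\log d&\text{for sum aggregation,}\\ \min\{d,\ \sqrt{n\log n}\}&\text{for mean aggregation,}\\ \min\{d^2,\ n^{5/6}\sqrt{\log n}\}&\text{for symmetric aggregation.}\end{cases}$$

*Given $v$ and $A$, one can list in time $2^{O(\Gamma)}(\log n)^{O(1)}$ a set of $2^{O(\Gamma)}$ vectors that contains $\mathbf a_{v,A}$ for every masking.*

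The exponent $5/6$ arises as follows, ignoring logarithms. A piece of the graph with total degree $s$ can only create denominators with $\sqrt s$ bits. Hence the square roots of degrees up to a threshold $D$ carry $D\sqrt n$ bits in their coefficients. Only about $n/D$ nodes have larger degree, and a separator containing them leaves about $n/D$ pieces with $\sqrt D$ bits each on average. The total $D\sqrt n+n/\sqrt D$ is smallest at $D\approx n^{1/3}$.

Our algorithm uses these lists as the states of a dynamic program on each receptive field. It counts maskings without enumerating them.

**Theorem 3.3 (Upper Bounds).** *Let $g$ be planar, let Assumption 3.1 hold with sum, mean or symmetric aggregation, and let $\Gamma$ be as in Lemma 3.2. For any $k$ and $S$, the SI $\Phi_k(S)$ of $\nu_g$ can be computed exactly in time $n(\log n)^{O(1)}\,2^{O(\Gamma)}$. For fixed $k$, the same bound covers all nonzero SIs with $|S|\le k$ together.*

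In particular, the depth $\ell$ now affects only the constant in front of $\Gamma$.

### 3.3 Lower Bounds on Trees

ETH implies that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo et al., 2001). A tree cannot connect each variable to all its clauses. We instead give each connection a weight, and let the root test all connections with one weighted sum.

**Definition 3.4 (Comparison Query).** Let $\mu$ be a positive multiple of 5 and let $W=\{0,\dots,2\mu\}\times\{0,1\}^\mu$. We identify bit strings with integers. Each element of $W$ names both a *cell* and a *wire*. Cell $v$ has four *ports*, attached to the wires $\pi_0(v)=v$ and

$$\pi_j(0,x)=(0,x\oplus j),\qquad \pi_j(2\mu,x)=(2\mu-1,x\oplus j)\qquad(j=1,2,3),$$

$$\pi_1(t,x)=(t-1,x),\qquad \pi_2(t,x)=\pi_3(t,x)=(t-1,x\oplus e_t)\qquad(0<t<2\mu).$$

Here $e_t$ is the unit vector in coordinate $\min\{t,2\mu-t\}$.

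A *menu* gives each cell a nonempty set $O_v\subseteq\{-1,0,1\}^4$ of at most 64 options. A *choice* $o$ picks $o_v\in O_v$ for every cell, and puts on wire $w$ the *load*

$$\epsilon_w(o)=\sum_{(v,j):\ \pi_j(v)=w}o_{v,j}.$$

Weights $\omega\in\mathbb R^W$ are *dissociated* if $\langle\epsilon,\omega\rangle\ne0$ for all nonzero $\epsilon\in\{-1,0,1\}^W$. Given a menu and $\eta\in\{-1,0,1\}^W$, the *comparison query* asks whether some choice satisfies

$$2\,|\langle\epsilon(o),\omega\rangle|<|\langle\eta,\omega\rangle|.\tag{3}$$

A continuous network can only test for zero up to a threshold, and sums of irrational weights can be extremely small. The next lemma lets the queries find a suitable threshold themselves.

**Lemma 3.5 (Queries Decide Satisfiability).** *A polynomial-time algorithm decides satisfiability of a 3-CNF formula with $m$ clauses using comparison queries for a single $\mu$ with $2^\mu=O(m)$. It is correct for any dissociated weights.*

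We consider the following six *cases*, each consisting of an aggregation and a parameter $\Gamma$.

| Aggregation | Parameter $\Gamma$ | Layers |
|---|---|---|
| Mean | $d$ or $n^{1/2}$ | 3 |
| Symmetric | $d^2$ or $n^{5/6}$ | 7 or 9, respectively |
| Attention | $d^{\ell-4}$ or $n$ | any fixed $\ell\ge5$ |

**Proposition 3.6 (Shapley Values Answer Queries).** *In each case there are a GNN satisfying Assumption 3.1 and, for every $\mu$, dissociated weights with the following property. Every comparison query can be turned in time $|W|^{O(1)}$ into a rooted tree with $\Gamma=O(2^\mu\mu^4)$, whose root has a nonzero SV if and only if the answer is yes.*

**Theorem 3.7 (Lower Bounds).** *Assume ETH. In each of the six cases there is a GNN of the form (2), satisfying Assumption 3.1, for which no algorithm decides in time*

$$n^{O(1)}\,2^{o(\Gamma/\log^4\Gamma)}$$

*whether a given node of a given tree has SV zero. This holds for either baseline.*

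Thus both terms of each minimum in Theorem 3.3 are optimal up to logarithmic factors. For attention, the exponent $n$ of exhaustive evaluation can be lowered by at most a polylogarithmic factor.

## 4 Deep Readouts and Virtual Nodes

The polynomial bound for sum aggregation needs both the linear readout and a restriction on the graph.

**Proposition 4.1 (Limits of the Polynomial Case).** *For suitable fixed GNNs with sum aggregation, deciding whether an SV is nonzero is NP-hard in each of the following settings.*

*(a) The graph is planar with $d=3$, there is one layer, and Assumption 3.1 holds except for one ReLU in the output layer.*

*(b) The graph is a planar graph plus one node adjacent to all others, there are two layers, and Assumption 3.1 holds.*

## 5 Limitations and Future Work

**The constants** in Theorem 3.3 grow with width and depth, and we claim no practical speed-up on small molecules. **Exact arithmetic** is essential to the lower bounds, which say nothing about additive approximation or networks with rounded embeddings. **The hard networks** use the full form (2), in which $\rho$ reads the node's previous state. The upper bounds also cover plain GIN and GCN layers, but lower bounds without skip connections remain open. **For attention**, a gap between $d^{\ell-4}$ and $d^\ell$ remains, and we do not bound the bit cost of an exact model call.

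## 6 Conclusion

For fixed rational ReLU networks with one-hot features and a linear readout, the size of the receptive field overstates the cost of exact SIs on planar graphs for three common aggregations. Sum aggregation takes polynomial time. Under ETH and up to logarithmic factors, mean aggregation has exponent $n^{1/2}$ and symmetric normalization has exponent $n^{5/6}$, while attention leaves almost no room to lower the exponent $n$ of GraphSHAP-IQ.

## A Proofs

### A.1 Proof of Lemma 3.2

**Expansion into walks.** Fix a masking and put $\bar{\mathbf b}=(1,\mathbf b)$. The input of node $u$ is a unit vector or $\mathbf b$. Replace each ReLU at $u$ by the identity or by zero, according to its activation. This gives

$$\mathbf y_u=M_u\mathbf a_u+C_u\bar{\mathbf b},$$

where $(M_u,C_u)$ belongs to a finite set of pairs of rational matrices that depends only on the network. A message depends only on aggregates of earlier layers. Hence $M_u$ is strictly block lower triangular, and any product of $\ell$ such matrices is zero.

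Write $c_{vu}=\alpha_v\beta_u$, where $(\alpha_u,\beta_u)$ is $(1,1)$, $(1/\delta_u,1)$ or $(\delta_u^{-1/2},\delta_u^{-1/2})$. With $G_u=\alpha_u\beta_uM_u$ we have

$$\beta_u\mathbf y_u=\beta_uC_u\bar{\mathbf b}+G_u\sum_{u'\in\mathcal N[u]\cap H}\beta_{u'}\mathbf y_{u'}.$$

Iterating gives

$$\mathbf a_{v,A}=\alpha_v\sum_{(u_1,\dots,u_r)}G_{u_1}\cdots G_{u_{r-1}}\,\beta_{u_r}C_{u_r}\bar{\mathbf b}.\tag{4}$$

The sum runs over walks in $H$ with $u_1\in A$, where a step may stay at its node. Walks with $r>\ell$ contribute zero.

**Size of the coefficients.** For $U\subseteq H$, let $L(U)$ be the least common multiple of the $\delta_u$ with $u\in U$. For sum aggregation set $L(U)=1$. Let $\operatorname{vol}(U)=\sum_{u\in U}\delta_u$, which is at most $7n$ by planarity.

The least common multiple of $1,\dots,x$ is $e^{O(x)}$ by Chebyshev's bound. That of positive integers with sum at most $x$ is $e^{O(\sqrt{x\log x})}$ (Landau, 1903). Therefore

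$$\log L(U)=O\big(\min\{d,\ \sqrt{\operatorname{vol}(U)\log n}\}\big).\tag{5}$$

Consider a sum of at most $\ell(d+1)^\ell$ products, each of at most $\ell$ factors $G_u$ or $C_u$ with $u\in U$. Its entries have absolute value $O(d^\ell)$ and lie in $(QL(U))^{-\ell}\mathbb Z$ for a constant integer $Q$. Call a matrix with such entries *$U$-small*. These matrices are described by $O(\log d+\log L(U))$ bits and can be enumerated.

**Sum, mean, and the bound $d^2$.** For sum and mean aggregation, (4) equals $\alpha_vK\bar{\mathbf b}$ with $K$ being $H$-small, and the claim follows from (5).

For symmetric aggregation, group the walks by $\delta=\delta_{u_r}$. Each group contributes $\alpha_v\delta^{-1/2}K_\delta\bar{\mathbf b}$ with $K_\delta$ being $H$-small. There are at most $d+1$ groups, so $O(d^2)$ bits suffice.

**The bound $n^{5/6}$.** The groups with $\delta\le n^{1/3}$ need $O(n^{1/3}\sqrt{n\log n})$ bits. The remaining walks end in $Y=\{u\in H:\delta_u>n^{1/3}\}$, and $|Y|\le7n^{2/3}$.

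For each node of $Y\cup\{v\}$, mark one bag containing it. Close the marked bags under least common ancestors, as in Fomin et al. (2012), which at most doubles their number. Let $Z$ be their union, so $|Z|=O(n^{2/3})$. Deleting the marked bags leaves $J=O(n^{2/3})$ subtrees. By the closure, each is adjacent to at most two marked bags.

Let $U_j$ be the set of nodes outside $Z$ that occur in subtree $j$. The bags containing any one node are connected. Hence the $U_j$ partition $H\setminus Z$, and every neighbor of $U_j$ outside $U_j$ lies in one of the adjacent marked bags.

For $z,z'\in Z$, let $K^j_{zz'}$ be the sum of $G_{u_1}\cdots G_{u_r}$ over all walks $(z,u_1,\dots,u_r,z')$ with $r\ge1$ and $u_1,\dots,u_r\in U_j$. This matrix is $U_j$-small. For each $j$, it vanishes outside a known set of $O(1)$ pairs $(z,z')$. Put

$$K_{zz'}=\mathbf 1[z'\in\mathcal N[z]]\,I+\sum_jK^j_{zz'}.$$

Define $K^{A,j}_{vz'}$ and $K^A_{vz'}$ in the same way, with the first step from $v$ restricted to $A$. Cutting each walk at its visits to $Z$ shows that the walks ending in $Y$ contribute

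$$\alpha_v\sum_{r\le\ell}\ \sum_{\substack{z_1,\dots,z_r\in Z\\ z_r\in Y}}K^A_{vz_1}\,(G_{z_1}K_{z_1z_2})\cdots(G_{z_{r-1}}K_{z_{r-1}z_r})\,\beta_{z_r}C_{z_r}\bar{\mathbf b}.$$

This expression is determined by the pairs $(M_z,C_z)$ with $z\in Z$, together with $O(1)$ matrices for each $j$ that are $U_j$-small. By (5) and the Cauchy–Schwarz inequality, their total description length is

$$O\Big(|Z|+J\log n+\sum_j\sqrt{\operatorname{vol}(U_j)\log n}\Big)=O\big(n^{2/3}\log n+\sqrt{Jn\log n}\big)=O\big(n^{5/6}\sqrt{\log n}\big).$$

The sets $Y$, $Z$ and $U_j$ do not depend on the masking. Enumerating all descriptions and evaluating the formulas gives the list. ∎

### A.2 Proof of Theorem 3.3

**Reduction to counting.** Since the readout is linear, $\nu_g$ is a constant plus $\sum_iu_i$, where $u_i$ is a linear functional of $\nu_i$. The constant affects only $S=\emptyset$. Let $H=\mathcal N_i^{(\ell)}$. By (1), the SI of $u_i$ is zero unless $S\subseteq H$. In that case, expanding the MIs shows that it equals

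$$\sum_{T\subseteq H}w'(|T\cap S|,|T\setminus S|)\,u_i(T),$$

where

$$w'(a,b)=\sum_{c}\binom{|H|-|S|-b}{c}(-1)^{|S|+c-a}\,w_k(|S|,|S|+b+c).$$

It suffices to count the sets $T\subseteq H$ by $|T\cap S|$, $|T\setminus S|$ and $\nu_i(T)$.

**States.** Take the decomposition so that its root bag contains $i$. Assign each edge and each self-loop of $H$ to one bag containing its endpoints. For a bag $\tau$ and $v\in\tau$, let $A(v,\tau)$ consist of those $u$ for which $uv$ is assigned to $\tau$ or to a bag below it.

A state of $\tau$ specifies, for each $v\in\tau$, whether $v$ is masked, a value for $\mathbf a_v$, and a value for $\mathbf a_{v,A(v,\tau)}$. Both values are taken from the lists of Lemma 3.2, so there are $2^{O(\Gamma)}$ states. The mask bit and $\mathbf a_v$ determine $\mathbf y_v$ and $\mathbf h_v^{(\ell)}$. An assignment of states to all bags is *consistent* if:

1. Adjacent bags agree on the mask bit and on $\mathbf a_v$ for each common node $v$.
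2. The partial aggregate of $v$ at $\tau$ is the sum of its partial aggregates at the children containing $v$ and of the terms $c_{vu}\mathbf y_u$ for the edges and loops $uv$ assigned to $\tau$.
3. At the topmost bag containing $v$, its partial aggregate equals $\mathbf a_v$.

The true values under any masking are consistent and appear in the lists. Conversely, consistency implies $\mathbf a_v=\sum_uc_{vu}\mathbf y_u$ for all $v$, which forces the true values by induction over the layers. Maskings and consistent assignments therefore correspond bijectively.

Each condition can be checked on a bag and its at most two children. We count consistent assignments from the leaves upward, recording the two cardinalities and counting each node at its topmost bag. The state of the root bag determines $\nu_i(T)$. As $|H|=d^{O(1)}=2^{O(\Gamma)}$, this takes $2^{O(\Gamma)}$ arithmetic operations and sign tests.

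**Bit cost.** All numbers have descriptions of length $2^{O(\Gamma)}(\log n)^{O(1)}$. They are rational unless the aggregation is symmetric. In that case they lie in the field generated by the $\sqrt{\delta_u}$. This field has degree at most $2^D$, where $D=O(\min\{d,\sqrt n\})=O(\Gamma)$ is the number of distinct degrees.

After clearing denominators, a nonzero number is an algebraic integer, so its norm has absolute value at least 1. If all its conjugates are bounded by $2^b$ with $b\ge0$, its own absolute value is at least $2^{-b2^D}$. Evaluation to $2^{O(\Gamma)}(\log n)^{O(1)}$ bits thus determines its sign.

Summing over the $n$ nodes proves the first claim. For fixed $k$, each $H$ has only $d^{O(1)}$ subsets of size at most $k$, which proves the second. ∎

### A.3 Proof of Lemma 3.5

**Encoding the formula.** Replace the occurrences of each variable by fresh variables linked by a cycle of implications (Tovey, 1984). The new formula has size $O(m)$, each clause has at most three literals, and each variable occurs at most three times. Take the least admissible $\mu$ such that there are at most $2^{\mu-2}$ variables and at most $2^{\mu-2}$ clauses, both numbered from zero.

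Choose a permutation $\sigma$ of $\{0,1\}^\mu$ that maps $4a+j$ to $4c+j'$ whenever occurrence $j$ of variable $a$ is literal $j'$ of clause $c$, with $j,j'\in\{1,2,3\}$. By Beneš (1964), we can write $\sigma=\sigma_{2\mu-1}\circ\dots\circ\sigma_1$ in time polynomial in $2^\mu$, with permutations satisfying $\sigma_t(x)\in\{x,x\oplus e_t\}$. Define a menu as follows.

- The cell $(0,4a)$ of variable $a$ puts either $0$ or $+1$ on all ports of its occurrences, and $0$ on the others.
- A cell $(t,x)$ with $0<t<2\mu$ either puts $0$ everywhere, or puts $+1$ on wire $(t,x)$ and $-1$ on wire $(t-1,\sigma_t^{-1}(x))$.
- The cell $(2\mu,4c)$ of clause $c$ has the options $-(0,z_1,z_2,z_3)$, where the $z_j$ are values of its variables that satisfy it. Unused entries are $0$.
- All other cells have only the zero option.

Each wire receives at most one $+1$ and at most one $-1$, so $\epsilon(o)\in\{-1,0,1\}^W$. All loads vanish exactly when every value is passed unchanged along its route from position $x$ to position $\sigma(x)$. Hence a choice with $\epsilon(o)=0$ exists if and only if the formula is satisfiable.

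**Finding a threshold.** Menus that use only port $0$ let $\epsilon$ range over any product of nonempty subsets of $\{-1,0,1\}$. Start with a unit vector $\eta$. For each $w$, ask whether some $\epsilon\in\{-1,0,1\}^W$ with $\epsilon_w=1$ satisfies (3). If so, find one by fixing its coordinates in turn, replace $\eta$ by it, and repeat. When no $w$ succeeds, symmetry under $\epsilon\mapsto-\epsilon$ and dissociation give

$$2|\langle\epsilon,\omega\rangle|\ge|\langle\eta,\omega\rangle|>0\quad\text{for all nonzero }\epsilon\in\{-1,0,1\}^W.$$

For this $\eta$ and the menu of the formula, (3) holds exactly when $\epsilon(o)=0$. One more query decides satisfiability.

**Number of rounds.** We recall Goemans' argument. Let $\eta_1,\dots,\eta_q$ be the successive vectors, with signs chosen so that $\langle\eta_a,\omega\rangle>0$. The polyhedron

$$\{x\in\mathbb R^W:\ \langle\eta_a-2\eta_{a+1},x\rangle\ge0\ \ (a<q),\quad\langle\eta_q,x\rangle=1\}$$

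contains a multiple of $\omega$. Its data are integers of absolute value at most 3. By Cramer's rule applied to a minimal face, it contains a point $x$ with all coordinates bounded by $3^{|W|}|W|!$. Thus

$$2^{q-1}\le\langle\eta_1,x\rangle\le|W|\,3^{|W|}\,|W|!,$$

and $q=O(|W|\log|W|)$. ∎

### A.4 Proof of Proposition 3.6

Let $p_1<p_2<\dots$ be the odd primes, so $p_a=O(a\log(a+1))$. We use two facts.

- **(F1)** If $\sum_az_a/r_a=0$ with integers $z_a$ and distinct primes $r_a$, then $r_a$ divides $z_a$ for each $a$. This follows by clearing denominators.
- **(F2)** Square roots of distinct primes are linearly independent over $\mathbb Q$ (Besicovitch, 1940).

We first describe what all cases share. We then construct the weights, and finally treat arbitrary maskings.

**The tree.** To *pad* a node is to attach leaves until it has a prescribed closed degree. The *skeleton* is a rooted tree of constant depth $s\ge1$ whose leaves, all at depth $s$, are the cells. Skeleton nodes of equal depth are padded to equal closed degree.

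Each cell has four *port nodes* and one *selector* as children, and is padded to closed degree 8. The selector has six *bit leaves*, so its closed degree is also 8. All nodes other than bit leaves are *frame nodes*. At the end, the root is padded until its closed degree $\Delta$ is the largest in the tree.

Each node has one of finitely many *roles*: a skeleton level, port $j$, selector, one of the six bit leaves, padding, or a role introduced below. Its label consists of its role and a bounded amount of data. In particular, the label of cell $v$ includes $O_v$ and $\eta_v$.

We provide three interchangeable one-hot vectors per label, and assign the three versions cyclically over all nodes. Every coordinate of $\mathbf b$ is then at most $1/2$. Applied coordinatewise, $\operatorname{ReLU}(2x-1)$ fixes each unit vector and sends $\mathbf b$ to zero. The network can therefore compute the indicator of being masked, and indicators of all labels that vanish at masked nodes.

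**Transfers.** ReLU perceptrons can retain channels, compute any rational-valued function of finitely many bits, and compute

$$\operatorname{clip}(y,z)=\max\{-z,\min\{y,z\}\}.$$

This is $0$ if $z=0$, and it is $y$ if $z=1$ and $|y|\le1$. They can hence multiply $y\in[-1,1]$ by a number in $\{-1,0,1\}$ given by bits.

In a *transfer* from a role, each node sends $\operatorname{clip}(y,z)$, where $y$ is a channel and $z$ is the indicator of that role. A receiver $i$ obtains $\sum_jc_{ij}y_j$ over the unmasked nodes $j\in\mathcal N[i]$ of that role, provided their values lie in $[-1,1]$. A *self-transfer* uses the same role as sender and receiver. Nodes of equal role are never adjacent, so it multiplies by $c_{ii}$. One layer can perform several transfers on separate channels.

For mean and attention, the result of a transfer is again in $[-1,1]$. For symmetric aggregation this holds if a receiver with $r$ senders has $\delta_i\ge r^2$, which our padding ensures. Attention scores are zero unless stated otherwise, in which case attention is the mean.

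**The computation.** Suppose for now that all frame nodes are unmasked. In layer 1, each unmasked bit leaf transfers 1 to its selector. The coefficient is $1/4$ for symmetric aggregation and $1/8$ otherwise, so rescaling recovers the six mask bits. In layer 2 the selector transfers them to the cell, with coefficient $1/8$. The cell picks $o_v$ through a fixed surjection $\{0,1\}^6\to O_v$. Every choice arises from some masking.

In parallel, cell $v$ obtains four numbers $\gamma_{v,j}\in(0,1]$. It forms five signals,

$$o_{v,0}\gamma_{v,0},\ \dots,\ o_{v,3}\gamma_{v,3},\qquad\eta_v\gamma_{v,0},$$

which are transferred up the skeleton. Let $\xi$ be the sum of the first four signals at the root, and let $\zeta$ be the fifth. We will ensure that

$$\xi=\lambda\langle\epsilon(o),\omega\rangle,\qquad\zeta=\lambda\langle\eta,\omega\rangle\qquad\text{for some }\lambda>0.\tag{6}$$

The transfers between two skeleton levels all have the same coefficient. Hence (6) holds whenever $\gamma_{v,j}/\omega_{\pi_j(v)}$ is a positive number independent of $v$ and $j$. This covers the first three constructions.

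**Mean, $\Gamma=d$ or $n^{1/2}$.** Take $s=1$. Give the wires distinct primes $p(w)$ among $p_1,\dots,p_{|W|}$ and set $\omega_w=1/p(w)$. These weights are dissociated by (F1).

Pad each port node attached to $w$ to closed degree $p(w)$. A self-transfer of 1 and a transfer to the cell give $\gamma_{v,j}=\omega_w/8$. The third layer reaches the root. The tree has depth 3, with $d=O(|W|\mu)$ and $n=O(|W|^2\mu)$. Since $|W|=O(2^\mu\mu)$, both parameters are $O(2^\mu\mu^2)$.

**Attention, $\Gamma=d^{\ell-4}$ or $n$.** Take $s=\ell-4$ and a skeleton of fan-out at most $c=\lceil|W|^{1/s}\rceil$, with inner nodes padded to $c+2$. Let $K=\lceil\log_2(|W|+1)\rceil$, and give the wires distinct nonempty sets $J_w\subseteq\{1,\dots,K\}$.

A port node attached to $w$ gets $K$ *digit* children. Child $a$ is padded to $p_a$, and its label contains the bit $\mathbf 1[a\in J_w]$. A self-transfer of these bits and a transfer to the port node give it

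$$y_w=\frac1{K+2}\sum_{a\in J_w}\frac1{p_a}\in(0,1).$$

These numbers are distinct by (F1).

In layer 3, the attention score of a sender is this channel clipped to $[0,1]$ if the sender is an unmasked port node, and zero otherwise. A self-transfer of 1 gives the port node

$$\omega_w=\frac{e^{y_w}}{e^{y_w}+K+1}.$$

Layer 4 transfers it to the cell, and $s$ more layers reach the root.

Write $y_w=z_w/L$ with a common denominator $L$ and distinct positive integers $z_w$. Since $e^{1/L}$ is transcendental, $\langle\epsilon,\omega\rangle=0$ implies that the rational function $\sum_w\epsilon_wX^{z_w}/(X^{z_w}+K+1)$ is zero. If $\epsilon\ne0$, the least $z_w$ with $\epsilon_w\ne0$ gives a nonzero Taylor coefficient at $X=0$. So the weights are dissociated.

The tree has depth $s+3<\ell$, with $d^s=O(|W|)$ and $n=O(|W|\mu^2\log\mu)$.

**Symmetric, $\Gamma=d^2$.** Take $s=4$ and fan-out at most $c=\lceil|W|^{1/4}\rceil$, with inner nodes padded to $c^2+2$. Give the wires distinct ordered pairs $(p,q)$ from the first $\lceil\sqrt{|W|}\,\rceil$ odd primes, and set $\omega_w=1/(p\sqrt q)$. By (F2) a vanishing combination vanishes separately for each $q$, and (F1) then gives dissociation.

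A port node attached to $w$ gets one *source* child. Pad the source to $q$ and the port node to $p$. Transferring 1 from the source to the port node and on to the cell gives

$$\gamma_{v,j}=\frac1{\sqrt{pq}}\cdot\frac1{\sqrt{8p}}=\frac{\omega_w}{\sqrt8}.$$

The signals reach the root in six layers. We add a seventh to match the depth of the tree, which is 7. Here $d=O(\sqrt{|W|}\,\mu)$, so $d^2=O(2^\mu\mu^3)$.

**Symmetric, $\Gamma=n^{5/6}$.** Nodes of large degree are now shared by many cells. Put $B=2^{\mu/5}$ and split $x=(x_1,x_2,x_3)$ into parts with $B^2$, $B^2$ and $B$ possible values. The skeleton has depth 3 and consists of the root, the *hubs* $(t,x_1)$, the *blocks* $(t,x_1,x_2)$ and the cells.

Let $p(x_3)$ enumerate the first $B$ odd primes, and let $q(x_2)$ enumerate the first $B^2$. Give the hubs $h$ disjoint sets $P(h)$ of $B+1$ primes, taken consecutively after $p_B$. All of these are $O(\mu^2B^3)$. Set

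$$\omega_{(t,x)}=\frac{1}{p(x_3)\sqrt{q(x_2)}}\ \sum_{r\in P(t,x_1)}\frac1r .$$

*Dissociation.* Suppose $\langle\epsilon,\omega\rangle=0$ and fix $x_2$. Let $\Pi=p_1\cdots p_B$ and

$$z_h=\Pi\sum_{x_3}\frac{\epsilon_{(h,x_2,x_3)}}{p(x_3)}.$$

This is an integer with $|z_h|\le B\Pi$. By (F2), $\sum_h\sum_{r\in P(h)}z_h/r=0$. By (F1), every prime in $P(h)$ divides $z_h$. These $B+1$ primes all exceed $p_B>B$, so their product exceeds $B\Pi$. Hence $z_h=0$, and (F1) gives $\epsilon_{(h,x_2,x_3)}=0$ for all $x_3$.

*Additional nodes.* By Definition 3.4, $\pi_j(t,x)=(t',x')$, where $t'$ and $x\oplus x'$ depend only on $t$ and $j$. For fixed $j$, the hub of a cell therefore determines $(t',x_1')$, and its block determines $x_2'$. For each $j=0,\dots,3$, using a separate role for each $j$:

- Pad port node $j$ of every cell to $p(x_3')$.
- Give every block a *source* child padded to $q(x_2')$.
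- Give every hub one *multiplier* child padded to $r$, for each $r\in P(t',x_1')$.

Pad blocks to $4B^2$, hubs to $4B^4$, and the root to at least the square of the number of hubs. All transfers below then stay in $[-1,1]$.

*Transfers.* Four transfers send 1 along the route source $j$, block, cell, port node $j$, cell. They give

$$\gamma_{v,j}=\frac1{\sqrt{4B^2\,q(x_2')}}\cdot\frac1{\sqrt{32B^2}}\cdot\frac1{8\,p(x_3')}.$$

Two transfers bring the five signals to the hub. Two more send signal $j$ to the multipliers of role $j$ and back, with the fifth signal using role $0$. This multiplies the signal by $\frac1{4B^4}\sum_{r\in P(t',x_1')}1/r$. The ninth transfer reaches the root and yields (6).

*Size.* The tree has depth 5. Up to constant factors, its main parts have the following sizes.

| Nodes | Number | Closed degree | Total with padding |
|---|---|---|---|
| Hubs | $\mu B^2$ | $B^4$ | $\mu B^6$ |
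| Multipliers | $\mu B^3$ | $\mu^2B^3$ | $\mu^3B^6$ |
| Blocks and sources | $\mu B^4$ | $\mu B^2$ | $\mu^2B^6$ |
| Cells, selectors and port nodes | $\mu B^5$ | $\mu B$ | $\mu^2B^6$ |

The root adds $O(\mu^2B^4)$ leaves. Thus $n=O(\mu^3B^6)$ and $n^{5/6}=O(2^\mu\mu^{5/2})$.

**Arbitrary maskings.** In every construction the tree has depth at most $\ell$. Under any masking, attention scores lie in $[0,1]$ and vanish on the closed neighborhood of the root. In all cases, therefore, every coefficient is at least $1/(3\Delta)$, and the root's self-coefficient is $1/\Delta$. We add two nonnegative channels.

The channel $\kappa$ starts as the indicator of the root. Each layer aggregates it, divides by 3, and takes the minimum with that indicator. It ends as $(3\Delta)^{-\ell}$ at an unmasked root and as zero everywhere else.

The channel $\theta$ detects masked frame nodes. Layer 1 aggregates the indicator of being masked, and takes the minimum with the indicator of being an unmasked frame node other than a selector. Each later layer simply aggregates $\theta$. If all frame nodes are unmasked, then $\theta=0$ everywhere, because bit leaves are adjacent only to selectors.

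Suppose instead that the root is unmasked and some frame node is masked. Take a masked frame node of least depth. Its parent is an unmasked frame node and is not a selector, so it has $\theta\ge1/(3\Delta)$ after layer 1. This parent has depth at most $\ell-1$. Following the path to the root and then the self-loop shows that the root ends with $\theta\ge(3\Delta)^{-\ell}$.

The final embedding of each node is

$$\operatorname{ReLU}\big(\min\{\kappa,\ |\zeta|-2|\xi|\}-\theta\big),$$

followed by sum pooling and the identity as output layer. Hence $\nu_g\ge0$. Moreover, $\nu_g(T)>0$ exactly when $T$ contains all frame nodes and its choice satisfies (3).

In particular, $\nu_g(T)=0$ whenever the root is masked. The SV of the root is therefore a combination, with positive coefficients, of the values $\nu_g(T)$ over all $T$ containing the root. It is nonzero if and only if the answer to the query is yes.

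In each case the network does not depend on $\mu$ or on the query, and the tree can be built in time $|W|^{O(1)}$. ∎

### A.5 Proof of Theorem 3.7

By Lemma 3.5 and Proposition 3.6, a formula with $m$ clauses reduces to polynomially many zero tests for SVs. The trees have polynomial size and $\Gamma=O(m\log^4m)$. The function $x/\log^4x$ is eventually increasing, so an algorithm with the stated running time would answer each test in time $2^{o(m)}$. This contradicts ETH. ∎

### A.6 Proof of Proposition 4.1

A *perfect code* is a set $T$ with $|T\cap\mathcal N[i]|=1$ for every node $i$. Deciding whether one exists is NP-complete on planar graphs of maximum degree 3 (Fellows & Hoover, 1991). As in Appendix A.4, interchangeable features let each node compute $z_i=\mathbf 1[i\in T]$. One layer of sum aggregation computes

$$e_i=\Big|\sum_{j\in\mathcal N[i]}z_j-1\Big|.$$

(a) The output $\operatorname{ReLU}(1-\sum_ie_i)$ is the indicator that $T$ is a perfect code. Add an isolated node. It belongs to every perfect code, so its SV is positive if the original graph has one, and zero otherwise.

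(b) Add a node with its own label, adjacent to all others, and let it send $z=0$. Let $\chi_i$ indicate that $i$ is this node and is unmasked. Replace $e_i$ by $\min\{e_i,1-\chi_i\}$, and let the second layer output

$$\operatorname{ReLU}\Big(\chi_i-\sum_{j\in\mathcal N[i]}e_j\Big).$$

With sum pooling, $\nu_g(T)=1$ if $T$ consists of the new node and a perfect code of the original graph, and $\nu_g(T)=0$ otherwise. The SV of the new node is therefore nonzero exactly when a perfect code exists. ∎
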